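# Local Generation of Markov Random Fields from Marginal Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Colored Markov Random Fields (CMRFs) add marginal independence statements to the conditional ones of an undirected graphical model. We determine what this combination forces for discrete signals. Suppose that a Markov field gives positive probability to every pattern and that distant sets of variables are independent. We prove that the field is exactly a bounded-range function of independent noise. This holds on lattices of every dimension and on all planar complexes, with a range that does not depend on the size of the domain, the alphabet or the interaction strength. Stationary fields of this kind on $\mathbb Z^d$ are block factors of i.i.d. variables. Both statements fail without positivity. The construction also tolerates exponentially small dependence. As a consequence, for positive fields in every dimension, weak spatial mixing implies a logarithmic Sobolev inequality and a finitary coding with exponential tails. Neither monotonicity nor strong spatial mixing is needed.

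## I. Introduction

A random signal on a network can be local in two senses. In a Markov Random Field (MRF), each variable interacts directly with nearby variables only. In a generative model, each variable is computed from nearby independent sources. The first description yields conditional independences. The second yields marginal independences, together with a way to simulate the signal.

Marinucci et al. [1] showed that the topology of the domain can give an undirected model both kinds of independence. Building on the Simplicial Gaussian Model [2], they color the links of a Gaussian MRF and prove that variables not joined by a monochromatic path are independent. Their argument rests on a matrix identity from Hodge theory, and they leave discrete signals as an open direction. Their result suggests a question that involves no matrices: when an MRF has marginal independences, must a local generative mechanism lie behind them?

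For exact independence, this is the Markov case of the classical problem of representing finitely dependent processes as block factors. The work in [3] exhibits a 1-dependent Markov chain that is not a two-block factor. The processes in [4], [5] are not block factors of any range, but they are not Markov. Stationary finitely dependent processes do admit codings of unbounded radius [6]. In dimension one, the positive Markov case can be deduced from strong shift equivalence of positive matrices [7], and we claim no novelty there.

For approximate independence, the question belongs to the theory of spatial mixing. *Weak* mixing asks that distant sets be nearly independent. *Strong* mixing asks that this persist under conditioning, and it implies a logarithmic Sobolev inequality [8], [9]. In dimension two, weak mixing implies strong mixing for squares [10]. In higher dimensions, phase transitions along the conditioned boundary stand in the way [11]. There, weak mixing was known to give exponentially fast Glauber dynamics for monotone systems [9]. Similarly, [12] obtains codings with exponential tails from strong mixing, and codings with power-law tails from weak mixing.

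To the best of our knowledge, both versions of the question were open for general positive fields. We settle them with one rewiring lemma, which enlarges the region on which a sample is known using marginal independence alone. Layer-by-layer preparation also appears in [13], where clustering is assumed uniformly over subsystems. The lemma removes the need for any assumption of that type. Section III treats exact independence, and Section IV treats weak mixing.

## II. Background

**Sites and fields.** Variables are indexed by the nodes $\mathcal E$ of a locally finite graph, called *sites*, with the hop distance. The main examples are the edges of a simplicial complex, adjacent when they share a vertex, and $\mathbb Z^d$ with the sup-norm. We write $A^{+t}$ for the set of sites within distance $t$ of $A$, and $B(u,t)=\{u\}^{+t}$. A *field* is a random $x\in\mathsf A^{\mathcal E}$ with law $\mu$ and marginals $\mu_A$. The alphabet $\mathsf A$ has $q<\infty$ symbols, one of which is called $0$. The field is *positive* if every pattern on a finite set has positive probability.

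**Markov and finitely dependent fields.** A field is *$r$-Markov* if, for finite $W$, the law of $x_W$ given $x_{W^c}$ depends only on $x_{W^{+r}\setminus W}$. By the Hammersley–Clifford theorem [14], a positive $r$-Markov field has strictly positive factors $\psi_K$, indexed by the sets of diameter at most $r$, such that
$$\mu(x_W\mid x_{W^c})\ \propto\prod_{K\cap W\neq\emptyset}\psi_K(x_K).\tag{1}$$
If the field is stationary, the factors can be chosen translation invariant. A field is *$r$-dependent* if $x_A$ and $x_B$ are independent whenever $\operatorname{dist}(A,B)>r$.

**Colored Markov Random Fields.** For discrete signals, we take the two conclusions of [1, Thm. 1] as the definition. A CMRF is globally Markov on a link-colored graph, and sets not joined by a monochromatic path are independent. If the monochromatic components have diameter at most $r$ in $\mathcal E$, the field is $r$-Markov and $r$-dependent. Conversely, every positive $r$-Markov, $r$-dependent field on a finite domain is such a CMRF: link all pairs within distance $r$ and give each link its own color.

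**Samplers and factors.** Let $\omega=(\omega_u)_{u\in\mathcal E}$ be i.i.d. uniform variables. One of them can encode countably many independent ones. A *sampler of radius $R$* is a measurable map $F$ with $F(\omega)\sim\mu$, such that $F(\omega)_u$ depends only on $\omega_{B(u,R)}$. On $\mathbb Z^d$, the field is a *block factor* if it has such a sampler that commutes with translations. It is a *finitary factor* if the radius needed to determine $F(\omega)_0$, called the coding radius, is only required to be almost surely finite.

**Layerings.** An *$(m,\Delta)$-layering at scale $\ell$* is a cover of $\mathcal E$ by *pieces* of diameter at most $\Delta$, grouped into $m$ *layers*, such that pieces in the same layer are at distance at least $8m\ell$. On $\mathbb Z^d$, cubes of side $8m\ell$ grouped by parity give $m=2^d$. Graphs that exclude a fixed minor have asymptotic dimension at most two [15]. That is, for every separation they are covered by three layers, with diameters bounded in terms of the separation and the minor. Assigning each edge to an endpoint gives the same for their edge sets.

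**Dependence coefficient.** For a positive field, define
$$\delta(n,\ell)=\sup\left|\log\frac{\mu(x_A=a,\ x_B=b)}{\mu(x_A=a)\,\mu(x_B=b)}\right| ,$$
over finite sets with $|A|\le n$ and $\operatorname{dist}(A,B)>\ell$, and over all $a,b$. We write $\nu\approx_\delta\nu'$ if $e^{-\delta}\nu'\le\nu\le e^{\delta}\nu'$. This relation is preserved by randomized maps and by mixtures, and its errors add.

**Entropy.** For $h\ge0$, let $\operatorname{Ent}_\nu h=\nu[h\log h]-\nu[h]\log\nu[h]$. We use three standard facts [16].

- **(E1)** Under a product measure, $\operatorname{Ent}h\le\sum_i\mathbb E\operatorname{Ent}_ih$, where $\operatorname{Ent}_i$ acts on the $i$-th coordinate.
- **(E2)** $\operatorname{Ent}_\nu h=\inf_{c>0}\nu[h\log(h/c)-h+c]$, and the integrand is nonnegative. Hence $\nu\le\lambda\nu'$ implies $\operatorname{Ent}_\nu h\le\lambda\operatorname{Ent}_{\nu'}h$.
- **(E3)** If $\nu$ is a law on a finite set with all atoms at least $p$, then $\operatorname{Ent}_\nu f^2\le(2+\log(1/p))\operatorname{Var}_\nu f$. This follows from Rothaus' inequality $\operatorname{Ent}f^2\le\operatorname{Ent}(f-\nu f)^2+2\operatorname{Var}f$.

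## III. Local Generation of Colored Markov Random Fields

An example shows the difficulty. Place independent fair signs on the vertices of $\mathbb Z^2$. On each edge, place the product of its two signs, flipped with a small probability. This field is positive, Markov and finitely dependent. Yet conditioning all edges to be $+1$ leaves a low-temperature Ising model on the vertices. So a sampler that reveals variables in turn can create long-range dependence among the remaining ones.

The main result shows that a local sampler always exists.

**Theorem 1.** *Let $\mu$ be a positive, $r$-Markov and $r$-dependent field.*

1. *If $\mathcal E$ has an $(m,\Delta)$-layering at scale $r$, then $\mu$ has a sampler of radius $R=(m+1)(\Delta+8mr)$. If $\mathcal E$ is also finite, every $h\ge0$ satisfies*
$$\operatorname{Ent}_\mu h\le\sum_{u\in\mathcal E}\mu\big[\operatorname{Ent}(h\mid x_{B(u,R)^c})\big].\tag{2}$$
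2. *If $\mathcal E=\mathbb Z^d$ and $\mu$ is stationary, then $\mu$ is a block factor.*
3. *Positivity cannot be dropped from 1) or 2), even for binary edge signals in dimension two.*

The proof uses three lemmas. The first two assume only that $\mu$ is positive and $r$-Markov. In them we fix an integer $\ell\ge r$ and abbreviate $A^{[j]}=A^{+j\ell}$.

**Lemma 1 (rewiring).** *Let $S,P_1,\dots,P_p$ be finite sets, with the $P_i$ at mutual distance at least $8\ell$. Put $T=S\cup\bigcup_iP_i$ and $\delta=\delta(|T^{[2]}|,\ell)$. There is a randomized map from configurations on $S^{[4]}$ to configurations on $T$ that sends $\mu_{S^{[4]}}$ to a law $\approx_{2\delta}\mu_T$.*

*The map makes one independent draw for each $i$. This draw reads and writes only in $P_i^{[4]}$, and its rule is determined by the factors, by $P_i$ and by $S\cap P_i^{[4]}$. It does nothing if $P_i\subseteq S$.*

*Proof.* Put
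$$U=S^{[1]},\qquad W=T^{[1]},\qquad Y_i=P_i^{[1]}\setminus U,\qquad Y=\bigcup_iY_i=W\setminus U .$$
Alongside $x\in\mathsf A^{\mathcal E}$, introduce a second copy $y\in\mathsf A^{Y}$ of the variables in $Y$. Define the hybrid configuration $z$ to equal $y$ on $Y$, $x$ on $S^{[2]}\setminus Y$, and $0$ elsewhere. Consider the probability measure
$$\pi(dx,y)\propto g(x,y)\,\mu(dx),\qquad g(x,y)=\frac{\prod_{K\cap W\neq\emptyset}\psi_K(z_K)}{\prod_{K\cap U\neq\emptyset}\psi_K(x_K)} .\tag{3}$$
In effect, $g$ disconnects $x_U$ from $x_Y$ and connects it to $y$. We read $\pi$ in two ways.

*First reading: $z_T$ has the right law.* Condition on $x_{U^c}$. This fixes $z_{W^c}$, and the remaining variables $(x_U,y)$ are exactly $z_W$. By (1), the denominator of $g$ cancels the conditional weight of $x_U$. So $z_W$ has law $\mu(\,\cdot\mid x_{W^c}=z_{W^c})$. Only the pattern on $W^{[1]}\setminus W$ matters here. That pattern has positive probability and lies at distance greater than $\ell$ from $T$. Therefore, under $\pi$, the law of $z_T$ is $\approx_\delta\mu_T$.

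*Second reading: $\pi$ can be sampled locally.* If $K$ meets $U$ but not $Y$, then $K\subseteq S^{[2]}\setminus Y$. Thus $z_K=x_K$ and this factor cancels in (3). Every other factor in (3) meets exactly one $Y_i$. Hence
$$g=\prod_ig_i(x_{I_i},y_{Y_i}),\qquad I_i=Y_i^{[1]}\cap S^{[2]} .$$
Put $J_i=I_i^{[1]}\subseteq P_i^{[3]}\cap S^{[3]}$ and $J=\bigcup_iJ_i$. The positive function $G(x)=\sum_yg(x,y)$ depends only on $\bigcup_iI_i$, which is at distance greater than $\ell$ from $J^c$. The density of $x_{J^c}$ under $\pi$, relative to $\mu$, is therefore
$$\mu[G\mid x_{J^c}]\,/\,\mu[G]\in[e^{-\delta},e^{\delta}].$$

No factor meets two of the sets $P_i^{[3]}$. So, under $\pi$ and given $x_{J^c}$, the pairs $(x_{J_i},y_{Y_i})$ are independent, with weights
$$g_i(x_{I_i},y_{Y_i})\prod_{K\cap J_i\neq\emptyset}\psi_K(x_K).\tag{4}$$
Starting from $x\sim\mu$, draw each pair from (4) and output $z_T$. The new $(x,y)$ has law $\approx_\delta\pi$, so the output has law $\approx_{2\delta}\mu_T$. The $i$-th draw reads only $J_i^{[1]}\setminus J_i\subseteq P_i^{[4]}\cap S^{[4]}$, and $z_T$ uses only $x_U$ and $y$. The sets entering (4) are determined by $P_i$ and $S\cap P_i^{[4]}$, and they are empty if $P_i\subseteq S$. ∎

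**Lemma 2 (completion).** *Fix an $(m,\Delta)$-layering at scale $\ell$ and put $R=(m+1)(\Delta+8m\ell)$. For every $S\subseteq\mathcal E$ there is a map $F_S(x,\omega)\in\mathsf A^{\mathcal E}$ with the following properties.*

- *(a) It depends on $x$ only through $x_S$.*
- *(b) Its value at $u$ is determined by the restrictions of $x$, $\omega$ and $S$ to $B(u,R)$, and by the pieces meeting this ball. The value is $x_u$ if $B(u,R)\subseteq S$.*
- *(c) If $x\sim\mu$ is independent of $\omega$ and $\Lambda$ is finite, the law of $F_S(x,\omega)_\Lambda$ is $\approx_{2m\delta}\mu_\Lambda$, where $\delta=\delta(|\Lambda^{+2R}|,\ell)$.*

*Proof.* Let $C_0=\{u:B(u,4m\ell)\subseteq S\}$, and let $C_j$ be the union of $C_0$ with the first $j$ layers. Start from $x$ restricted to $C_0^{[4m]}\subseteq S$. In round $j$, apply the draws of Lemma 1 to the set $C_{j-1}^{[4(m-j)]}$ and the enlarged pieces $P^{[4(m-j)]}$ of layer $j$. These pieces are at mutual distance at least $8\ell$. The draw for $P$ uses a uniform variable stored at a site of $P$. Round $j$ produces a configuration on $C_j^{[4(m-j)]}$, and $C_m=\mathcal E$. This defines $F_S$ and gives (a).

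The draw for $P$ takes place in $P^{[4m]}$, which has diameter at most $\Delta+8m\ell$. Its rule depends on $S$ and the layering only within a further distance $8m\ell$. Tracing back through $m$ rounds gives the first claim of (b). The second claim follows because $F_{\mathcal E}(x,\omega)=x$.

For (c), replace $S$ by $S\cap\Lambda^{+R}$ and discard the pieces that miss $\Lambda^{+R}$. The output on $\Lambda$ is unchanged, and in each round $T^{[2]}\subseteq\Lambda^{+2R}$. Now apply Lemma 1 $m$ times. ∎

A layering breaks translation symmetry. To obtain a block factor, we will derive the layering from a random proper labeling of the sites. No block factor produces such a labeling [17], but one does if slightly negative probabilities are allowed. The next construction combines the first-differing-digit rule of [18] with an idea from operator theory, where a trace is pushed off to infinity through orthogonal blocks [19].

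**Lemma 3 (signed labels).** *Give $\{\pm1\}^{\mathbb N}$ the uniform measure. For every $k\ge1$ there are at most $6(k+1)$ bounded real kernels $H_c(s,s')$ such that, almost everywhere,*
$$\sum_cH_c=1,\qquad\sum_c\max(-H_c,0)\le4(k+1)2^{-k},\qquad\int H_c(s,s')H_c(s',s'')\,ds'=0 .$$

*Proof.* Let $\varepsilon=2^{-k}$ and $\bar\jmath=j+k+1$. Let $\Pi_j$ be the indicator that $s$ and $s'$ agree in their first $j$ digits, and let $N_j=\mathbf 1[s_j\ne s'_j]$. For $s\neq s'$ we have $\sum_{j\ge0}\Pi_jN_{j+1}=1$. Therefore
$$1-\varepsilon=\sum_{0\le j<k}\Pi_jN_{j+1}+\sum_{j\ge0}(\Pi_{j+k}-\varepsilon\Pi_j)N_{\bar\jmath}+\varepsilon\sum_{j\ge0}\Pi_j(N_{\bar\jmath}-N_{j+1}).$$
Split each term in two, indexed by $b=\pm1$. In the first two sums use $N_i=\sum_b\mathbf 1[s_i=b,\,s'_i=-b]$. In the third use
$$N_{\bar\jmath}-N_{j+1}=\tfrac14\sum_b(s_{j+1}+bs_{\bar\jmath})(s'_{j+1}-bs'_{\bar\jmath}).$$
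A label $c$ specifies one of the three sums, the sign $b$, and $j$ modulo $k+1$. Let $H_c$ be the sum of the corresponding terms $X_j$, divided by $1-\varepsilon$. The first identity is then clear.

If $s$ and $s'$ first differ at digit $i$, only terms with $j<i\le\bar\jmath$ can be nonzero. There are at most $k+1$ such $j$, and each contributes negative mass at most $2\varepsilon$ before the division. This proves boundedness and the inequality.

Finally, take terms $X_j,X_{j'}$ with the same label. If $j=j'$, then $X_j(s,s')X_j(s',s'')=0$ pointwise. If $j<j'$, the terms come from the second or third sum and $\bar\jmath\le j'$. So $X_j$ involves only digits up to $j'$, whereas $X_{j'}$ averages to zero over the digits of $s'$ beyond $j'$. The case $j>j'$ is symmetric. ∎

*Proof of Theorem 1.* **1)** Take $\ell=r$, so that $\delta(n,\ell)=0$ for all $n$. By Lemma 2, $F=F_\emptyset$ is a sampler of radius $R$. For (2), apply (E1) to $h\circ F$. Bound the term for $\omega_u$ by (E2), with $c=\mu[h\mid x_{B(u,R)^c}]$ evaluated at $F(\omega)$. This choice is allowed because it does not depend on $\omega_u$, and it gives the $u$-th term of (2).

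**2)** We proceed in four steps.

*From labels to a sample.* Put $m=8^d$, $L=4mr$ and $M=4L$. A *gate* is a pair $(u,e)$ with $u,e\in\mathbb Z^d$ and $0<\|e\|_\infty\le M$. Suppose each gate carries a label from Lemma 3, and that the labeling is *proper*: $c(u,e)\ne c(u+e,e)$ for all gates.

Replace $c(u,e)$ by the position of its first binary digit that differs from $c(u+e,e)$, together with the value of that digit. The labeling stays proper and now uses $O(\log k)$ labels [18]. Call the list of labels at $u$ its *type*. There are $(\log k)^{O(1)}$ types, and distinct sites within distance $M$ have different types.

Going through the types in order, greedily select a maximal set of centers at mutual distance greater than $L$. Going through them again, greedily assign layers so that centers within distance $M$ get different layers. A ball of radius $M$ contains at most $8^d$ centers, so $m$ layers suffice. The balls of radius $L$ around the centers form a layering at scale $r$. Lemma 2 now gives an exact sample $x$, by a translation-invariant rule of radius $(\log k)^{O(1)}$.

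*Leaving noise at every site.* We attach a latent variable to each factor, as in [20] and in the spirit of [2]. Let $\tau(a,b)=\mathbf 1[a=b]+\tau_0$. For small $\tau_0>0$ the matrix $\tau$ is close to the identity, so
$$\psi_K(x_K)=\sum_{a\in\mathsf A^K}w_K(a)\prod_{u\in K}\tau(a_u,x_u)\quad\text{with all }w_K(a)>0 .$$
Given $x$, draw one latent $a^K$ for each $K$, independently and proportionally to these summands. By (1), given the latents, the $x_u$ are independent with laws $p_u\propto\prod_{K\ni u}\tau(a^K_u,\cdot)$. These laws are bounded below by some $\eta>0$ that does not depend on $k$. Thus, for every proper labeling and finite $\Lambda$,
$$\mu_\Lambda(\xi)=\mathbb E\prod_{u\in\Lambda}p_u(\xi_u).\tag{5}$$
Each $p_u$ is a function of the labels and of $\omega$ within a radius $\rho=(\log k)^{O(1)}$. If the labels in $B(u,\rho)$ are not proper, let $p_u$ be uniform.

*Signed averaging.* Give each gate $v=(u,e)$ an independent uniform sequence $s_{u,e}$, independent of $\omega$. Put $H_v(c)=H_c(s_{u,e},s_{u+e,e})$. For the gates based in $\Lambda^{+\rho}$, the weights $\mathbb E\prod_vH_v(c_v)$ sum to one. They vanish if $c(u,e)=c(u+e,e)$ for two of these gates, as integration over $s_{u+e,e}$ shows. Every other labeling of these gates extends to a proper labeling of all gates. So (5) gives
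$$\mu_\Lambda(\xi)=\mathbb E\sum_{c}\prod_vH_v(c_v)\prod_{u\in\Lambda}p_u(\xi_u).\tag{6}$$

*Removing the negative weights.* For a gate $v$, let $O_v$ be the ball of radius $\rho$ around its site. Put $n=(2M+1)^d(2\rho+1)^d$, which bounds both $|O_v|$ and the number of gates $v$ with a given site in $O_v$. Put $\beta=\eta/(2n)$ and $\theta=(\beta/2)^n$.

Let $b\in\{0,1\}$ and $|\lambda-b|\le\theta$. We claim that there are random multipliers $t_u\in\{b-\beta,b+\beta\}$, for $u\in O_v$, such that
$$\mathbb E\prod_{u\in A}t_u=\lambda\quad\text{for every nonempty }A\subseteq O_v.\tag{7}$$
Write $t_u=b+\beta\sigma_u$. By inclusion–exclusion, (7) amounts to prescribing moments $m_A=\mathbb E\prod_{u\in A}\sigma_u$ of modulus $|\lambda-b|\beta^{-|A|}\le2^{-n}$. These are realized by the nonnegative density $1+\sum_{A\neq\emptyset}m_A\prod_{u\in A}\sigma_u$ with respect to uniform signs.

Since $n=(\log k)^{O(1)}$, we can fix $k$ with $4(k+1)2^{-k}\le\theta^2/4$. Let $\alpha\le\theta^2/4$ be the negative mass of $H_v$, and put
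$$\lambda_+=\frac{1+\alpha}{1-\alpha/\theta}\in[1,1+\theta].$$
Given the sequences $s$, each gate independently draws a label $c_v$ and multipliers $t_{v,u}$ as follows.

- A label with $H_v(c)\ge0$ has probability $H_v(c)/\lambda_+$, and then uses (7) with $(b,\lambda)=(1,\lambda_+)$.
- A label with $H_v(c)<0$ has probability $|H_v(c)|/\theta$, and then uses (7) with $(b,\lambda)=(0,-\theta)$.

These probabilities sum to one. For every nonempty $A\subseteq O_v$ they give
$$\mathbb E\Big[\mathbf 1[c_v=c]\prod_{u\in A}t_{v,u}\ \Big|\ s\Big]=H_v(c).\tag{8}$$
Finally, put $t_u=\prod_{v:\,u\in O_v}t_{v,u}$, and let each site independently output a symbol with law $1/q+t_u(p_u-1/q)$. This is a probability vector, since $-\eta\le t_u\le1+\eta$, $p_u\ge\eta$ and $\eta\le1/q$. The output is a block factor.

To compute its law on $\Lambda$, expand
$$\prod_{u\in\Lambda}\Big(\tfrac1q+t_u\big(p_u(\xi_u)-\tfrac1q\big)\Big)=\sum_{A\subseteq\Lambda}q^{-|\Lambda\setminus A|}\prod_{u\in A}t_u\big(p_u(\xi_u)-\tfrac1q\big).$$
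In the term for $A$, a gate with $O_v\cap A\ne\emptyset$ contributes the weight $H_v(c_v)$, by (8). Any other gate does not affect this term, and both its probabilities and its signed weights sum to one. The expectation therefore equals the right side of (6), so the output has law $\mu$.

**3)** For 1), take a triangulated projective plane, and let $x$ be uniform among the $\mathbb Z_2$-valued edge signals with zero curl on every triangle. This is a classical counterpart of the codes in [21]. Its law factorizes over triangles, so it is 1-Markov.

The mean of $(-1)^{\langle\xi,x\rangle}$ is $1$ if the chain $\xi$ is a boundary and $0$ otherwise. Suppose $\xi_A+\xi_B$ is a boundary and the two chains share no vertex. Then they are homologous cycles with intersection number zero. The nonzero homology class has self-intersection one, so both chains are boundaries. Hence the characteristic function factorizes over vertex-disjoint edge sets, and $x$ is 1-dependent.

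Given $R$, choose the triangulation so fine that every $R$-ball is avoided by a noncontractible cycle. In a sampler of radius $R$, resampling one source would almost surely preserve the cohomology class of $x$, since the class can be read on such a cycle. By the Efron–Stein inequality the class would be constant, but it is a fair bit. These graphs exclude a fixed minor, so 1) would give them a common radius. Thus 1) fails without positivity.

For 2), let $x$ be uniform among the $\mathbb Z_2$-valued edge signals on $\mathbb Z^2$ with curl one on every square. Each site carries its east and north edges. This field is stationary and 1-Markov. It equals a fixed solution plus the gradient of i.i.d. vertex bits, so it is 1-dependent.

Suppose it is a block factor. We use the Ramsey argument of [17]. Take an infinite i.i.d. sequence of source values. Almost surely, every placement of distinct terms in a finite box produces curl one on all squares that the box determines. By Ramsey's theorem, there is a subsequence on which the local rule is constant whenever its window is filled lexicographically with terms of increasing index. Filling a large box in this way gives equal outputs at adjacent sites, hence a square with curl zero. This is a contradiction. ∎

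Note that, on planar complexes, $R$ depends only on $r$. Agents on the edges can thus simulate any positive CMRF with bounded monochromatic components exactly, in a number of communication rounds that does not grow with the network. By (2), resampling a uniformly chosen $R$-ball also contracts relative entropy by the factor $1-1/|\mathcal E|$, however strong the interactions are. In the first counterexample, the obstruction is a cohomology class, the discrete analogue of the harmonic component set aside in [1].

## IV. Stochastic Relaxation over Weakly Mixing Fields

We now let marginal independence hold only approximately. A positive field on $\mathbb Z^d$ has *weak spatial mixing* if there are $C_0,c_0>0$ such that, for all finite $A,B$ and all $b$,
$$\big\|\mu(x_A\in\cdot\mid x_B=b)-\mu_A\big\|_{\rm TV}\le C_0|A|\,e^{-c_0\operatorname{dist}(A,B)} .\tag{9}$$
The exponential weak mixing conditions of [9], [12] imply (9).

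Let $x^{u,a}$ be $x$ with its value at $u$ replaced by $a$. A function $f$ is *local* if it depends on finitely many sites. For such $f$, put
$$\mathcal D_u(f)=\sum_{a\in\mathsf A}\mu\big[(f(x^{u,a})-f(x))^2\big],\qquad\mathcal D(f)=\sum_u\mathcal D_u(f).$$
Up to constant factors, $\mathcal D$ is the Dirichlet form of the Glauber dynamics.

**Theorem 2.** *Let $\mu$ be a stationary, positive, $r$-Markov field on $\mathbb Z^d$ with weak spatial mixing.*

1. *There is $\kappa<\infty$ such that $\operatorname{Ent}_\mu f^2\le\kappa\,\mathcal D(f)$ for every local $f$.*
2. *$\mu$ is a finitary factor whose coding radius has an exponential tail.*

*Proof.* Below, $C$ denotes constants that depend only on $\mu$.

*Ratio bounds.* We first bound $\delta(n,\ell)$. The estimate is due to Alexander [22], and we include a proof. Let $|A|\le n$ and $\operatorname{dist}(A,B)>\ell>2r$. The shell
$$Z=\{u:\ell/2<\operatorname{dist}(u,A)\le\ell/2+r\}$$
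separates $A$ from $B$. Let $h_a,h_b,h_{ab}$ be the densities, relative to $\mu_Z$, of $x_Z$ given $x_A=a$, given $x_B=b$, and given both. By the Markov property, at every pattern on $Z$,
$$\frac{\mu(a,b)}{\mu(a)\mu(b)}=\frac{h_ah_b}{h_{ab}} .$$
By (9), each density is within $2\varepsilon$ of $1$ in $L^1(\mu_Z)$, where $\varepsilon=C_0n(2\ell+1)^de^{-c_0(\ell/2-r)}$. So at some pattern the three deviations sum to at most $6\varepsilon$. This gives $\delta(n,\ell)\le12\varepsilon$ whenever $\varepsilon\le1/12$.

*Choice of scales.* For large $L$, apply Lemma 2 with $\ell=\lceil\log^2L\rceil$ and the cubic layering. Then $R=O(\log^2L)$. On any window of diameter $O(L)$, all errors are smaller than any fixed power of $1/L$. We bound them by $\delta=L^{-3d}$.

Suppose $S^c\subseteq B(v,L)$. Then $F_S$ changes only $B(v,L+R)$, and the change depends on $x$ only within $B(v,L+2R)$. Given the configuration on $B(v,2L)$, the law of the exterior depends only on an outer shell, which is unchanged. So Lemma 2(c) extends to the whole lattice:
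$$\text{the law of }F_S(x,\omega)\text{ is }\approx_\delta\mu,\text{ with a density that depends only on }B(v,2L).\tag{10}$$

**1)** For a finite set $B$, let $\mathsf V(B)=\mu[\operatorname{Var}(f\mid x_{B^c})]$. Suppose two random configurations $z,z'$ agree outside $B$, and both have laws at most $\lambda\mu$ on $B^{+r}$ together with the sites on which $f$ depends. Subtracting $\mu[f\mid x_{B^c}]$ from both values of $f$ gives
$$\mathbb E(f(z)-f(z'))^2\le4\lambda\,\mathsf V(B).\tag{11}$$

*Large blocks have polynomial cost.* Put $\mathsf S(L)=\sum_u\mathsf V(B(u,L))$. We claim that
$$\mathsf S(L)\le CL^{6d}\,\mathcal D(f)\quad\text{for all }L\ge1.\tag{12}$$
Let $L$ be large and $B=B(u,L)$. Remove the sites of $B$ one at a time from $S=\mathbb Z^d$, keeping $x\sim\mu$ and $\omega$ fixed. The configurations $F_S(x,\omega)$ form a path from $x$ to $F_{B^c}(x,\omega)$. For fixed $\omega$, the endpoint is a function of $x_{B^c}$. Hence
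$$\mathsf V(B)\le\mathbb E\big(f(x)-f(F_{B^c}(x,\omega))\big)^2 .$$
Removing $v$ changes the configuration only in $B(v,R)$. By (10), each configuration on the path has law at most $2\mu$. Cauchy–Schwarz and (11) give
$$\mathsf V(B)\le8|B|\sum_{v\in B}\mathsf V(B(v,R)).$$
Summing over $u$ yields $\mathsf S(L)\le8(2L+1)^{2d}\,\mathsf S(R)$. For large $L$ we have $R\le\sqrt L$ and $8(2L+1)^{2d}L^{3d}\le L^{6d}$. So (12) follows by induction from the case of bounded $L$. That case holds by changing one site at a time, because conditional probabilities in a bounded box are bounded below.

*Doubling the scale.* Let $\kappa(L)<\infty$ be the best constant in 1) for functions that depend on a cube of side $L$. Let $f$ depend on a cube $Q$ of side $2L$. As in the classical recursions under strong mixing [9], we cut $Q$ and average over the position of the cut.

Partition $\mathbb Z^d$ into a grid of cells of side $L$. Let $S$ consist of the sites at distance greater than $\ell$ from all other cells. Put
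$$g(x,\omega)=f(F_S(x,\omega)),\qquad N=(S^c)^{+2R}.$$
The law of $F_S(x,\omega)$ is $\approx_\delta\mu$ on $Q^{+3R}$. By (E2) and (E1),
$$\operatorname{Ent}_\mu f^2\le e^\delta\Big(\mathbb E\operatorname{Ent}_xg^2+\sum_u\mathbb E\operatorname{Ent}_{\omega_u}g^2\Big).$$
The function $g$ involves the parts of $S$ in at most $4^d$ cells. By the ratio bounds, their joint law is $\approx_\delta$ the product of their marginals. So (E2), (E1) and the definition of $\kappa(L)$ give
$$\operatorname{Ent}_xg^2\le e^{2\delta}\kappa(L)\sum_u\mathcal D_u(g(\cdot,\omega)).$$
Only sites $u\in Q^{+R}$ contribute to these sums. There are two cases.

- If $u\notin N$, then $F_S$ is the identity on $B(u,R)$. So $\omega_u$ has no effect, and $F_S(x^{u,a},\omega)=F_S(x,\omega)^{u,a}$. Hence $\mathbb E\,\mathcal D_u(g)\le e^\delta\mathcal D_u(f)$.
- If $u\in N$, changing $x_u$ or $\omega_u$ affects only $B(u,R)$. By (1), the law of $x^{u,a}$ is at most $C\mu$. So (11) gives $\mathbb E\,\mathcal D_u(g)\le C\,\mathsf V(B(u,R))$. Arguing as for (2) and then using (E3),
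$$\mathbb E\operatorname{Ent}_{\omega_u}g^2\le2\mu\big[\operatorname{Ent}(f^2\mid x_{B(u,R)^c})\big]\le CR^d\,\mathsf V(B(u,R)).$$

Now average over the $L^d$ shifts of the grid. Each site lies in $N$ for a fraction at most $CR/L$ of them. With (12), we obtain
$$\kappa(2L)\le e^{4\delta}\kappa(L)+C\big(\kappa(L)+R^d\big)\frac{R^{6d+1}}{L}.$$
Since $R=O(\log^2L)$, for large $L$ this gives
$$1+\kappa(2L)\le(1+L^{-1/2})(1+\kappa(L)).$$
The product of these factors over dyadic scales converges, so $\sup_L\kappa(L)<\infty$.

**2)** We use coupling from the past, as in [12], [23], with an update built from $F_S$. Fix a large $L$. For a center $v$, let $S=B(v,L)^c$, use the cubic layering translated to $v$, and let $\nu$ be the law of $F_S(x,\omega)$. By (10),
$$\nu'=\frac{\mu-e^{-\delta}\nu}{1-e^{-\delta}}$$
is a probability measure. It has the same marginal as $\mu$ outside $B(v,L+R)$.

The update at $v$ applies $F_S$, with fresh randomness, with probability $e^{-\delta}$. Otherwise it redraws $B(v,L+R)$ from $\nu'$ given the exterior, which reads only $B(v,2L)$. This update preserves $\mu$ exactly. Run it at every center at the times of independent unit-rate Poisson processes. The result is a finite-range dynamics with invariant law $\mu$.

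Trace the value at the origin at time $0$ backward, starting from $A_0=\{0\}$. At each update, replace every affected site of $A_t$ by the sites that its new value reads. For a given site $u$, there are three possibilities.

- At rate at least $L^d/2$, the map $F_S$ is applied with $B(u,R)\subseteq B(v,L)$. Then $u$ is removed without replacement, by Lemma 2(a) and (b).
- At rate at most $CRL^{d-1}$, it is applied with $u$ within distance $R$ of the boundary of $B(v,L)$. Then $u$ is replaced by at most $CR^d$ sites.
- At rate at most $C\delta L^d$, the correction $\nu'$ is used. Then $u$ is replaced by at most $CL^d$ sites.

All replacements lie within distance $4L$ of $u$. So the drift of $\Phi_t=\sum_{u\in A_t}e^{\|u\|_\infty/L}$ is at most
$$\big(-L^d/2+CR^{d+1}L^{d-1}+C\delta L^{2d}\big)\Phi_t\le-\Phi_t$$
for large $L$. Thus $\mathbb E\Phi_t\le e^{-t}$, and $A_t$ becomes empty almost surely. The value at each site is therefore a translation-invariant function of the marked Poisson processes alone. Comparing with the dynamics started from $\mu$ at time $-t$, and letting $t\to\infty$, shows that the resulting field has law $\mu$.

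Finally, weight enters $A_t$ at a rate at most $C_L\Phi_t$, for a constant $C_L$. So the total weight of all sites ever visited has finite mean. By Markov's inequality, their maximal distance from the origin has an exponential tail. The coding radius exceeds this distance by at most $2L$. ∎

Part 1) gives the infinite-volume Glauber dynamics a spectral gap. For finite-range interactions, a logarithmic Sobolev inequality also implies that expectations of local functions converge exponentially fast, uniformly in the initial configuration [8]. Theorem 2 thus removes the monotonicity assumption from the corresponding result of [9]. It makes no claim about boxes with arbitrary boundary conditions, where boundary phase transitions can occur.

## V. Conclusions

For positive discrete fields on lattices and on minor-free complexes, the Markov property together with marginal independence at a distance forces a local generative model. In the stationary case, the model can be made translation invariant. When independence holds only up to exponentially small errors, the same construction yields a logarithmic Sobolev inequality and an exact coding with exponential tails in every dimension.

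Two cases remain open. The first is that of domains without bounded layerings, such as expanders. The second is that of unbounded interactions, including heavy-tailed edge signals, for which the rewired measure (3) is not automatically normalizable.
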